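# Nonparametric Denoising of Signals Obeying an Unknown Difference Equation with Variable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of bounded mean square is observed on the grid $\{1,\dots,n\}^d$ in Gaussian noise of fixed, known level. It solves an unknown linear difference equation with a given stencil. The coefficients of the equation are $\beta$-Hölder functions of $t/n$, and the real zeros of its symbol have multiplicity at most $r$, uniformly. We address two questions:

- how accurately can the signal be recovered without knowing the equation?
- how many approximate solutions can such an equation have?

We build an estimate whose mean square error is $O(n^{-\nu+\varepsilon})$ for every $\varepsilon>0$. Here $\nu=2\beta/(2\beta+2r+1)$ if $d=1$, and $\nu=\beta/(\beta+r)$ if $d\ge2$ and $\beta\ge d/(2d-2)$. Both exponents are optimal when the stencil and the Hölder radius are large enough in terms of $r$. The estimate runs in polynomial time when the dimension, the stencil and an upper bound on $\beta$ are fixed. The proof rests on a uniform count of the small singular values of difference operators with polynomial coefficients and bounded multiplicity. It requires no ellipticity, stability or separation of frequencies.

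## 1. Introduction

We wish to recover a complex-valued signal $s$ from the observations

$$y_t=s_t+\sigma e_t,\qquad t\in\Omega_n=\{1,\dots,n\}^d, \tag{1}$$

where the real and imaginary parts of the $e_t$ are independent $\mathcal N(0,1)$ variables. The risk of an estimate $\hat s$ is $n^{-d}E|\hat s-s|_2^2$.

Suppose that $s$ is generated by a known linear difference scheme. Then it is determined by $O(n^{d-1})$ initial and boundary values, and projecting $y$ onto the solution space gives risk $O(1/n)$, however fast $s$ oscillates.

Juditsky and Nemirovski [13, 14] showed that structure of this kind can be exploited without being known. Their estimate imitates any time-invariant filter of small norm that reproduces the signal. This covers exponential polynomials, discrete harmonic functions and, as in the earlier work [8], solutions of differential inequalities with unknown constant coefficients. The bounds were sharpened in [11], and Ostrovskii [15] obtained nearly minimax rates for one-dimensional recurrences with unknown constant coefficients.

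Time invariance, at least on the estimation window, is essential to this theory. Consider the chirp $s_t=e^{\pi it^2/n}$, which solves a first-order recurrence with a smooth coefficient. Let $q$ be a filter supported on $\{-T,\dots,T\}$. By the Cauchy–Schwarz and Parseval relations, the average of $|q*s|^2$ over any $6T+1\le n$ consecutive points is at most

$$\min\{2T+1,\ n/(6T+1)\}\,|q|_2^2\le\sqrt n\,|q|_2^2 .$$

So even the best time-invariant filter, on the best window, has risk of order at least $n^{-1/2}$ instead of $n^{-1}$. This leads to the following question.

**(?)** *Let $s$ solve an unknown linear difference equation whose coefficients vary smoothly across the grid. Can $s$ be recovered almost as well as if the equation were known, and how does the answer depend on the smoothness?*

Suppose that the coefficients are $\beta$-Hölder and that the symbol vanishes to order at most $r$ (Definition 1). We obtain the risk $O(n^{-\nu+\varepsilon})$, where

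$$\nu=\frac{\beta}{r+\max\{\beta,\ \beta/d+1/2\}}. \tag{2}$$

For a sufficiently large stencil and Hölder radius, this exponent is optimal when $d=1$, and also when $d\ge2$ and $\beta\ge d/(2d-2)$. The latter range contains all $\beta\ge1$. Since $\nu\to1$ as $\beta\to\infty$, the answer to (?) is affirmative for infinitely smooth coefficients, up to a factor $n^\varepsilon$.

The equation may change type, be unstable, or have any pattern of turning points, and its coefficients may be complex. The difficulty is that a small error in the coefficients can change the solutions completely. One must therefore control all *approximate* solutions of an equation. Theorem 3 does so, and it is the main technical result of the paper.

Recurrences with varying coefficients are a standard model of nonstationary signals [9]. Candès [2] obtained nearly minimax rates for a single chirp with smooth phase and amplitude. Regression under a known, possibly misspecified, differential equation is studied in [5]. We are not aware of earlier minimax rates over classes of unknown equations with variable coefficients.

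Section 2 defines the signal classes. Section 3 presents the estimate and the risk bounds. Section 4 states the bound on approximate solutions. The proofs are in the appendix.

## 2. Problem statement

*Notation.*

- $|u|_2$ is the Euclidean norm of an array $u$.
- $S_j$ is the forward shift in the $j$-th coordinate, and $\nabla=S_1-1$.
- The $\beta$-Hölder norm of a function on $[0,1]^d$ is the largest of the uniform norms of its derivatives of order $<\beta$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of its derivatives of order $\lceil\beta\rceil-1$.

Fix an integer $\ell\ge1$. Functions $a_\alpha:[0,1]^d\to\mathbb C$, indexed by $\alpha\in\{0,\dots,\ell\}^d$, define a *difference operator* $P:\mathbb C^{\Omega_n}\to\mathbb C^{\Omega_{n-\ell}}$ and its *symbol*:

$$(Pu)_t=\sum_\alpha a_\alpha(t/n)\,u_{t+\alpha},\qquad P(x,\xi)=\sum_\alpha a_\alpha(x)e^{i\alpha\cdot\xi}.$$

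**Definition 1.** Let $r\ge1$ be an integer, and let $\beta>0$, $L\ge1$, $0\le\theta\le1$.

(1) $P$ has *multiplicity at most $r$* if

$$\max_{|\gamma|\le r}|\partial_\xi^\gamma P(x,\xi)|\ge1\qquad\text{for all }x\in[0,1]^d,\ \xi\in\mathbb R^d. \tag{3}$$

(2) The class $\mathcal S_n(\beta,r,L,\theta)$ consists of the signals with $|s|_2\le Ln^{d/2}$ and $|Ps|_2\le\theta n^{d/2}$ for some $P$ of multiplicity at most $r$ whose coefficients have $\beta$-Hölder norm at most $L$.

Exact solutions correspond to $\theta=0$. The following examples show that (3) is a mild condition.

*I. Explicit $r$-step schemes.* Suppose that one term of $P$ has $\alpha_1=r$ and coefficient 1, and that all other terms have $\alpha_1<r$. Then (3) holds. Indeed, $\prod_{j=0}^{r-1}(-i\partial_{\xi_1}-j)$ maps the symbol to a function of modulus $r!$, and the moduli of the coefficients of this differential operator sum to $r!$. Examples are monic recurrences of order $r$, and the leapfrog scheme for waves in a heterogeneous medium ($r=2$).

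*II. Nondegenerate equations.* If $\max_\alpha|a_\alpha(x)|$ is bounded away from zero, a constant multiple of $P$ satisfies (3) with $r=d\ell$. This follows by polynomial interpolation on the stencil.

*III. Helmholtz equations.* Consider the discrete Laplacian plus a potential with values in a compact subinterval of $(0,4)$. The real zeros of its symbol are simple, so a constant multiple satisfies (3) with $r=1$.

## 3. Main result

### 3.1. The estimate

The estimate guesses a rough equation on each block of the grid, and then corrects it by repeated linear regression.

**Algorithm A.** The setup consists of $\ell$, $\sigma$ and an integer $k\ge0$.

(1) Put $I=\lceil\log_2n\rceil$. Draw independent copies $\zeta^1,\dots,\zeta^{I+2}$ of the noise field $e$, let $\bar\zeta$ be their average, and set $y^i=y+\sigma'(\zeta^i-\bar\zeta)$ with $\sigma'=\sigma\sqrt{I+2}$. The $y^i$ are independent observations of $s$ with noise level $\sigma'$ (cf. [16]).

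(2) For each $M\le n$, cover $\Omega_n$ by at most $(2n/M)^d$ translates of $\Omega_M$ contained in it, each site being covered at most $2^d$ times. Identify each such block with $\Omega_M$ and form two families of difference operators on it.

- $\mathcal Q$ is the finite set of operators whose $a_\alpha$ are polynomials in $t/M$ of degree at most $k$, with coefficients in $n^{-k-1}(\mathbb Z+i\mathbb Z)$ of modulus at most $n$.
- $\mathcal R$ is the linear space of operators whose $a_\alpha$ are piecewise polynomials of degree at most $k$. The pieces form a fixed partition of the block into at most $2^dM^{d-1}$ boxes of side at most $m=\lceil M^{1/d}\rceil$.

(3) For each block, each $Q\in\mathcal Q$ and each $0\le N\le M^d$, let $V$ be spanned by $N$ lowest eigenvectors of $Q^*Q$. Let $\Pi$ be the projector onto $V$, and $G$ the pseudoinverse of $Q(1-\Pi)$. Starting from $x^0=0$, let $x^i$ be the orthogonal projection of $y^i$, restricted to the block, onto the linear space

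$$V+\{GRx^{i-1}:R\in\mathcal R\},\qquad i=1,\dots,I. \tag{4}$$

(4) On each block keep the candidate $x^I$ closest to $y^{I+1}$. Assemble these into a signal $\hat s^M$, using at each site the first block that contains it. Output the $\hat s^M$ closest to $y^{I+2}$.

For fixed $d,\ell,k$, the algorithm performs polynomially many spectral decompositions and projections, each of size polynomial in $n$.

**Theorem 1.** *Let $0<\beta\le k+1$ and $\varepsilon>0$, and let $\nu$ be given by (2). For every $s\in\mathcal S_n(\beta,r,L,\theta)$, the output of Algorithm A satisfies*

$$n^{-d}E|\hat s-s|_2^2\le Cn^{\varepsilon}\big(n^{-\nu}+\theta^{2/(2r+1)}\big),$$

*where $C$ depends only on $d,\ell,k,\beta,r,L,\sigma,\varepsilon$.*

### 3.2. Lower bound

**Theorem 2.** *Let $\ell\ge r$, $L\ge2^r+1$ and $\varepsilon>0$. Assume that $d=1$, or that $d\ge2$ and $\beta\ge d/(2d-2)$. There are $c>0$ and $n_0$, independent of $\theta$, such that for $n\ge n_0$*

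$$\inf_{\hat s}\ \sup_{s\in\mathcal S_n(\beta,r,L,\theta)}n^{-d}E|\hat s-s|_2^2\ge c\,n^{-\varepsilon}\big(n^{-\nu}+\theta^{2/(2r+1)}\big).$$

*This remains true if only explicit $r$-step schemes are allowed in Definition 1.*

*Comments.* Algorithm A does not use $\beta$, $r$, $L$ or $\theta$. Under the assumptions of both theorems, the minimax risk for exact solutions is

$$n^{-\frac{2\beta}{2\beta+2r+1}+o(1)}\quad(d=1),\qquad\qquad n^{-\frac{\beta}{\beta+r}+o(1)}\quad(d\ge2).$$

The kernel of any $P$ has dimension at least $n^{d-1}$. By Lemma 2 below, the worst-case risk is therefore at least $c/n$ even when $P$ is known. Thus, for sufficiently large $\beta$, not knowing the equation costs at most a factor $Cn^\varepsilon$.

For recurrences with constant coefficients, colliding frequencies do not affect the power of $n$ in the risk [15]. With variable coefficients they do, through $r$.

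Three limitations should be noted. Our loss is global, whereas the bounds of [13] are pointwise. The exponent in the running time is large. For $d\ge2$ and $\beta<d/(2d-2)$, we do not know whether (2) is optimal.

## 4. Approximate solutions of difference equations

**Theorem 3.** *Let $P$ have multiplicity at most $r$, and let its coefficients be polynomials of degree at most $k$, bounded by $L$ on $[0,1]^d$. Let $0<\varepsilon\le1$. Every subspace $V\subset\mathbb C^{\Omega_n}$ on which $|Pu|_2\le n^{-r-\varepsilon}|u|_2$ satisfies*

$$\dim V\le C(d,\ell,k,r,L,\varepsilon)\,n^{d-1+\varepsilon}.$$

Up to $n^\varepsilon$, no operator in this class has more approximate solutions than $\nabla^r$ does.

Symbolic calculus applied to $P^*P$, as in [10], counts singular values down to about $n^{-1/2}$. At level $n^{-r}$, lower-order terms cannot be neglected. Moreover, operators with complex symbols have localized approximate solutions that are far from all exact ones [4, 18].

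We show that such localization is possible only near a subset of phase space of codimension two. Away from it, either the multiplicity drops, or the operator splits into factors of lower multiplicity, or it is a small perturbation of a power of a first-order operator. In the last case the uncertainty principle applies.

The tools have classical origins. Phase-space decompositions come from [1, 6], and Weierstrass preparation for operators from [17]. Centering and splitting characteristic roots is the method of Turrittin and Sibuya (see [20]). The radius $\delta$ used below is a form of Hörmander's distance to the complex zeros of a polynomial [12]. Our contribution is to combine them into a count that is uniform over all equations of the class.

## 5. Appendix

### 5.1. Preliminaries

We write $A\lesssim B$ or $A=O(B)$ for inequalities up to a constant depending only on fixed parameters.

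**Lemma 1.** *Let $x_1,\dots,x_J$ be fixed, and let $\hat x$ be the one closest to $s+\sigma'e$. Then $E|\hat x-s|_2^2\lesssim\min_j|x_j-s|_2^2+\sigma'^2\ln(2J)$.*

*Proof.* Let $x_*$ be closest to $s$, and let $Z=\max_j|\Re\langle e,x_j-x_*\rangle|/|x_j-x_*|_2$, with $0/0=0$. Then

$$|\hat x-s|_2^2-|x_*-s|_2^2\le2\sigma'Z|\hat x-x_*|_2 .$$

Hence $|\hat x-s|_2\le|x_*-s|_2+2\sigma'Z$. Finally, $EZ^2\lesssim\ln(2J)$. ∎

The next statement is a form of Assouad's lemma [19, Section 2.7].

**Lemma 2.** *Let $v_1,\dots,v_J$ be orthonormal. Let signals $s^\chi$, $\chi\in\{\pm1\}^J$, satisfy $\langle s^\chi,v_j\rangle=b_j+a\chi_j$, with $a>0$ and $b_j$ independent of $\chi$. Suppose that changing one sign moves $s^\chi$ by at most $A$ in Euclidean norm. Then every estimate in model (1) has $\max_\chi E|\hat s-s^\chi|_2^2\ge c(A/\sigma)\,a^2J$, where $c(\cdot)>0$.*

*Weyl quantization* (see [7]). Fix $\hbar>0$. For a polynomial $p$ in $z=(x,\xi)\in\mathbb R^{2d}$, let $\mathrm{Op}(p)$ be the operator on $L^2(\mathbb R^d)$ obtained by the symmetrized substitution $\xi\to-i\hbar\partial_x$. Let $\|p\|$ be the maximum of $|p|$ on the unit ball. We use three standard facts about polynomials of bounded degree.

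**(Q1)** Real polynomials give symmetric operators, and $\mathrm{Op}(p)\mathrm{Op}(q)=\mathrm{Op}(p\#q)$. The Moyal product $p\#q=pq+\frac{\hbar}{2i}\{p,q\}+\cdots$ is a finite sum, given by the same formula in all linear symplectic coordinates. For $\hbar\le1$ we have $\|p\#q-pq\|\lesssim\hbar\|p\|\|q\|$.

**(Q2)** The oscillator $\mathrm{Op}(|\cdot-z|^2)$ has eigenvalues $\hbar(2j+d)$, $j\ge0$, of multiplicity $\binom{j+d-1}{d-1}$. We call $j$ the *level*. The operator $\mathrm{Op}(p)$ changes the level by at most $\deg p$. Let $\mathcal H(z,\rho)$ be spanned by the eigenfunctions with eigenvalue at most $\rho^2$. If $\rho\ge\sqrt\hbar$ and $u\in\mathcal H(z,\rho)$, then

$$\mathrm{Op}(p)u\in\mathcal H(z,C\rho),\qquad\|\mathrm{Op}(p)u\|\lesssim\|p(z+\rho\,\cdot)\|\,\|u\|.$$

**(Q3)** Replacing $(p,\hbar)$ by $(p(z_0+R\,\cdot),\hbar/R^2)$ is a unitary equivalence. It takes $\mathcal H(z_0+Rz,R\rho)$ to $\mathcal H(z,\rho)$.

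### 5.2. Proof of Theorem 1

Since zero is always a candidate, Lemma 1 allows us to assume that $n$ is large. We may also assume that $\varepsilon<\nu$. Put

$$M=\big\lfloor\min\{n^{\nu-\varepsilon},\theta^{-2/(2r+1)}\}\big\rfloor,\qquad\lambda=\tfrac12M^{-r-\varepsilon}.$$

Fix a block, and restrict $s$ and its operator $P$ to it.

Rounding the Taylor polynomials of the coefficients of $P$ gives $Q\in\mathcal Q$ whose coefficients are within $O((M/n)^\beta)$ of those of $P$. In particular, $2Q$ satisfies (3). By Theorem 3, applied on the block, some $N\lesssim M^{d-1+\varepsilon}$ gives

$$GQ=1-\Pi,\qquad\|G\|\le1/\lambda.$$

Taylor expansion on the small boxes gives $R\in\mathcal R$ with

$$\|P-Q-R\|\lesssim(m/n)^\beta,\qquad\|R\|\lesssim(M/n)^\beta.$$

Since $\nu\le\beta/(\beta+r)$, we have $\|R\|/\lambda\lesssim n^{-\varepsilon\beta}$. Thus $\|GR\|\le1/2$. Now

$$s=\Pi s-GRx^{i-1}+\big[GPs-G(P-Q-R)s-GR(s-x^{i-1})\big].$$

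The first two terms lie in the space (4). That space has dimension $O(M^{d-1+\varepsilon})$ and is independent of $y^i$. Hence $\epsilon_i=(E|x^i-s|_2^2)^{1/2}$ satisfies

$$\epsilon_i\le\tfrac12\epsilon_{i-1}+C\lambda^{-1}\big(|Ps|_2+(m/n)^\beta|s|_2\big)+C\sigma'M^{(d-1+\varepsilon)/2}.$$

Iterate this inequality, apply Lemma 1 conditionally to both selections in step (4), and sum over the blocks. The result is

$$n^{-d}E|\hat s-s|_2^2\lesssim n^{-2}+M^{2r+2\varepsilon}\big(\theta^2+M^{2\beta/d}n^{-2\beta}\big)+M^{-1+\varepsilon}\ln^2n.$$

Our choice of $M$ ensures $M^{2r+1}\theta^2\le1$ and $M^{2r+1+2\beta/d}\le n^{2\beta}$. The right side is therefore $O(M^{-1+2\varepsilon}\ln^2n)$, which is $O\big(n^{4\varepsilon}(n^{-\nu}+\theta^{2/(2r+1)})\big)$. Renaming $\varepsilon$ completes the proof. ∎

### 5.3. Proof of Theorem 2

Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to 1 near zero. For an integer $M$ and signs $\chi_j$, put

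$$g(t)=c_0M^{-1/2}\sum_{1\le j\le n/M-1}\chi_j\,\psi(t/M-j),$$

where $c_0$ is a small constant. Each summand has Euclidean norm of order $c_0$.

**1⁰. The term in $\theta$.** We may assume that $\theta^{2/(2r+1)}\ge n^{-\nu}$. Take $P=\nabla^r$ and $M=\lceil\theta^{-2/(2r+1)}\rceil$. On each line in the first coordinate direction, let $s$ be a function $g$ with its own signs. Then $|(Ps)_t|\lesssim c_0M^{-r-1/2}$, so $s$ belongs to the class. Lemma 2 gives risk $\gtrsim1/M$.

**2⁰. Exact solutions, $d=1$.** Take $M=\lceil n^\nu\rceil$ and $s=\frac12+g$. This signal solves $\nabla^rs=a(t/n)s$ with $a(x)=(\nabla^rg)(nx)/s(nx)$. The $i$-th derivative of $a$ is $O(c_0M^{-r-1/2}(n/M)^i)$. Its Hölder norm is therefore $O(c_0M^{-r-1/2}(n/M)^\beta)=O(c_0)$. Lemma 2 again gives risk $\gtrsim1/M$.

**3⁰. Exact solutions, $d\ge2$.** Now $\nu=\beta/(\beta+r)$. We may assume that $\varepsilon<1-\nu$. Put

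$$N=n^\varepsilon,\quad M=\lceil Nn^\nu\rceil,\quad\omega^z=e^{2\pi iz/M},\quad P_0=\nabla^r-(N/M)^r\omega^{t_1}(1-S_2).$$

The variable coefficient has Hölder norm $O(N^{-\beta})$, and $P_0$ annihilates constants. Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$. We first construct many vectors on which $P_0$ is negligible.

Take a frequency $\xi'=(\xi_2,\dots,\xi_d)\in\frac{2\pi}n\{0,\dots,n-1\}^{d-1}$ with $\xi_2\in[\pi/2,3\pi/2]$. On signals $u_{t_1}e^{i\xi'\cdot t'}$, where $t=(t_1,t')$, the operator $P_0$ acts as $\nabla^r-\zeta\omega^{t_1}$ with $|\zeta|\asymp(N/M)^r$. Write $\zeta=(\omega^{j_*}-1)^r\omega^{-t_*}$ with real $j_*\asymp N$ and real $t_*$. Set

$$f(z)=1-\Big(\frac{\omega^z-1}{\omega^{j_*}-1}\Big)^r.$$

Define $c_j$, $0\le j\le\lceil2j_*\rceil$, by $c_{j-1}=(1-f(j))c_j$ and $\max|c_j|=1$. Put $c_j=0$ for other $j$, and let $u_t=\sum_jc_j\omega^{j(t-t_*)}$.

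Since $|\omega^j-1|=2\sin(\pi j/M)$, the recursion gives $|c_j|\lesssim e^{-c(j-j_*)^2/N}$. In $(\nabla^r-\zeta\omega^t)u$ all terms cancel except the last, so this expression is negligible.

Near $j_*$, the $i$-th backward difference of $(c_j)$ equals $f_i(j)c_j$, where

$$f_0=1,\qquad f_{i+1}(z)=f_i(z)-f_i(z-1)+f(z)f_i(z-1).$$

On every complex disc $|z-j_*|\le CN^{2/3}$ we have $f=O(N^{-1/3})$. Cauchy's estimate and induction give $f_i=O(N^{-i/3})$ on such discs. For $|j-j_*|\ge N^{2/3}$ the $c_j$ are negligible. Summation by parts now yields, for every fixed $i$,

$$|1-\omega^{t-t_*}|^i\,|u_t|=O(N^{1-i/3}).$$

Hence $u$ is negligible at bounded distance from the points $t_*+M/2+M\mathbb Z$.

Cut $u$ at these points into full periods. Each has norm at least $\sqrt M$, by Parseval's identity. Multiply by $e^{i\xi'\cdot t'}$, normalize, and let $\xi'$ vary. We obtain $J\asymp n^d/M$ orthonormal vectors $v_j$, orthogonal to constants, with $P_0v_j$ negligible.

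Let $s^\chi=b(\chi)+\sum_j\chi_jv_j$, where $b(\chi)\in[0,n^{-d}]$ is chosen so that $|s^\chi_t|\ge n^{-3d}$ for all $t$. This is possible because the forbidden values of $b$ have total length at most $2n^{-2d}$. The ratios $(P_0s^\chi)_t/s^\chi_t$ are negligible. Interpolating them by smooth bumps of width $1/n$ gives a function of negligible Hölder norm. Subtracting this function from the coefficient $a_0$ of $P_0$ gives an admissible explicit scheme that $s^\chi$ solves exactly. Changing one sign moves $s^\chi$ by at most 3, so Lemma 2 gives risk $\gtrsim1/M$. ∎

### 5.4. Proof of Theorem 3: the local estimate

Let $\kappa>0$ be a small parameter. Write $\mathcal N(Y,\rho)$ for the number of balls of radius $\rho$ needed to cover $Y$, and put

$$\mathrm{Bad}(p,\lambda,\rho)=\{z:\ \|\mathrm{Op}(p)u\|<\lambda\|u\|\text{ for some }u\in\mathcal H(z,\rho)\}.$$

We say that $p$ is *$\lambda$-good, with exponent $c$*, on a ball $B$ of radius $R$ if

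$$\mathcal N\big(\mathrm{Bad}(p,\kappa^c\lambda,\rho)\cap B,\ \rho\big)\le\kappa^{-c}(R/\rho)^{2d-2}\qquad\text{for }\sqrt\hbar\le\rho\le R. \tag{5}$$

**Proposition 1.** *For $d\ge1$ and $r\ge0$ there is $c=c(d,r)$ with the following property. Let $k\ge1$, and let $\kappa$ be small enough in terms of $d,r,k$. Suppose that*

$$\hbar\ge\kappa^k,\qquad\deg p\le k,\qquad\|p\|\le k,\qquad\max_{|\gamma|\le r}|\partial^\gamma p(0)|\ge1/k.$$

*Then $p$ is $\hbar^r$-good, with exponent $c$, on $B(0,\kappa)$.*

*Proof.* We use induction on $r$, with the following conventions.

Implied constants and degree bounds may depend on $d,r,k$. Exponents denoted by $c$ may change from line to line, but depend on $d,r$ only. Constants and factors $\ln(1/\hbar)$ are absorbed into $\kappa^{-1}$.

Goodness on a ball of radius at most $\kappa$ is vacuous unless $\hbar\le\kappa^2$. We therefore assume this inequality, also after each rescaling.

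Fix an integer $K$ exceeding $rk+c+1$ for all exponents $c$ below. By (Q2), an error $O(\kappa^K)$ in a polynomial is negligible compared with $\kappa^c\hbar^r$. The choice of $K$ affects constants and degrees but no exponent $c$, so there is no circularity.

**1⁰. Two elementary principles.**

*Rescaling.* Let $p(z_0+R\,\cdot)=Ap_1$, where $R\le1$ and $|A|\gtrsim R^r$. Put $\hbar_1=\hbar/R^2$. Suppose that $p_1$ is $\hbar_1^j$-good on $B(0,R')$, with $j\le r$ and $R'\le\kappa$. Then $p$ is $\hbar^r$-good on $B(z_0,RR')$. This follows from (Q3), since $|A|\hbar_1^j\gtrsim R^r\hbar_1^r\ge\hbar^r$.

*Gluing.* Let $R_0:B(0,\kappa)\to[0,1]$ satisfy

$$\mathcal N(\{R_0<\rho\},\rho)\lesssim\rho^{2-2d},\qquad0<\rho\le1. \tag{6}$$

Suppose that, whenever $R_0(z)>0$, the polynomial $p$ is $\lambda$-good on a ball $B(z,R(z))$ with $\kappa^cR_0(z)\le R(z)\le\kappa$. Then $p$ is $\lambda$-good on $B(0,\kappa)$.

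To see this, put $R=0$ where $R_0=0$. From (6) we get $\mathcal N(\{R<\rho\},\rho)\le\kappa^{-c}\rho^{2-2d}$ for all $\rho\le1$. Fix $\rho\ge\sqrt\hbar$. For $R'=2^i\rho\le\kappa$, cover the set $\{R'\le R<2R'\}$ by at most $\kappa^{-c}R'^{\,2-2d}$ balls of radius $R'$ centered in it. By (5), the bad points in each are covered by $\kappa^{-c}(R'/\rho)^{2d-2}$ balls of radius $\rho$. It remains to sum over the $O(\ln(1/\hbar))$ values of $i$ and to add the set $\{R<\rho\}$.

**2⁰. Reduction to monic polynomials.** Fix $z_0\in B(0,\kappa)$. Let $p_i$ be the homogeneous part of degree $i$ of $p(z_0+\cdot)$. For $R\le\kappa$, the largest of the numbers $\|p_i\|R^i$ is $\gtrsim R^r$, and it is attained only at indices $i\le r$. The smallest maximizing index is monotone in $R$. So it takes one value $j$ at three consecutive scales among $R=\kappa^l$, $1\le l\le2r+3$. At the middle scale,

$$\|p_i\|R^i\le\kappa\|p_j\|R^j\qquad\text{for all }i\ne j.$$

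Choose orthonormal symplectic coordinates $z=(w,\tau)$, $w\in\mathbb R^{2d-1}$, such that $|p_j|$ attains its maximum over the unit ball at the unit vector of the $\tau$-axis. Let $w_1$ be the coordinate conjugate to $\tau$. Then

$$p(z_0+R\,\cdot)=A\tilde p,\qquad|A|\gtrsim R^r,\qquad\tilde p=p_*+O(\kappa),$$

where $p_*$ is monic of degree $j$ in $\tau$ and $\|p_*\|=1$.

We claim that, with the rescaled $\hbar$,

$$\tilde p=(1+u)\#(p_*+v)+O(\kappa^K),\qquad u,v=O(\kappa),\quad\deg_\tau v<j. \tag{7}$$

Start with $u=v=0$. Given an error $E=O(\kappa^i)$, divide it as $E=u'p_*+v'$ with $\deg_\tau v'<j$ and $u',v'=O(\kappa^i)$. Add $u',v'$ to $u,v$. The new error is

$$(u'p_*-u'\#p_*)-u'\#(v+v')-u\#v'=O(\kappa^{i+1}).$$

After at most $K$ steps we obtain (7).

By (Q2), the factor $1+u$ changes the norms that occur in (5) by at most a factor 2. By rescaling, and gluing with $R_0\equiv1$, it suffices to prove the following:

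*If $F$ is monic of degree $j\le r$ in $\tau$ and has bounded degree and norm, then $F$ is $\hbar^j$-good on $B(0,\kappa)$.*

For $j=0$ this is trivial, which settles the base of the induction. For $j<r$ it follows from the inductive hypothesis. From now on $j=r\ge1$.

**3⁰. Reduction to nearly constant coefficients.** Put $D=\partial_\tau^{r-1}F/r!=\tau-\mu(w)$. Powers of $D$ are taken with respect to $\#$. Eliminating the powers of $\tau$ one by one gives a unique expansion

$$F=D^r+\sum_{j=2}^rb_j\#D^{r-j},\qquad b_j=b_j(w). \tag{8}$$

There is no term with $j=1$, because $F$ and $D^r$ have the same coefficient $-r\mu$ at $\tau^{r-1}$. The $b_j$ have bounded degrees and norms.

Let $\delta(w)$ be the largest $\delta\in[0,1]$ such that

$$\delta^{|\gamma|}|\partial^\gamma f(w)|\le|f(w)|\qquad\text{for all }\gamma\ne0\text{ and all }f\in\{\Im\mu,b_2,\dots,b_r\}.$$

Define $R_0(z)=\max\{\delta(w),\min(1,|D(z)|)\}$. We verify (6), for which we may assume that $\rho$ is small.

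Suppose that $\delta(w)<\rho$. Then for some $f$ in the list, some $i\ge1$ and some direction $v$ from a fixed finite set, we have $\partial_v^if(w)\ne0$ and $|f(w)|\lesssim\rho^i|\partial_v^if(w)|$. The nonconstant polynomial $\zeta\mapsto f(w+\zeta v)$ therefore has a complex root of modulus $O(\rho)$. On each line parallel to $v$, such points $w$ occupy length $O(\rho)$. So $\{\delta<\rho\}$ has volume $O(\rho)$ in any fixed ball.

By Taylor's formula, the $\rho$-neighborhood of $\{\delta<\rho\}$ lies in $\{\delta<C\rho\}$. Consequently $\{\delta<\rho\}$ is covered, within the unit ball of $\mathbb R^{2d-1}$, by $O(\rho^{2-2d})$ balls of radius $\rho$. Over each of these, the condition $|D|<\rho$ confines $\tau$ to an interval of length $O(\rho)$. This proves (6).

Fix $z_0=(w_0,\tau_0)$ with $R_0(z_0)>0$, and put

$$R=\kappa R_0(z_0),\qquad A=\max_{|\gamma|<r}R^{|\gamma|}|\partial^\gamma F(z_0)|.$$

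If $A\ge R^r$, then $F(z_0+R\,\cdot)/A$ has bounded norm, and one of its derivatives of order at most $r-1$ has modulus 1 at the origin. By induction and rescaling, $F$ is $\hbar^r$-good on $B(z_0,\kappa R)$.

If $A<R^r$, then $R^{-r}F(z_0+R\,\cdot)$ is monic and has bounded norm. Also $|D(z_0)|<R$, which forces $R_0(z_0)=\delta(w_0)$. By uniqueness, the expansion (8) of the rescaled polynomial is the rescaled expansion. Keeping the old names for the rescaled objects, we have

$$\|f-f(0)\|\lesssim\kappa|f(0)|,\qquad f\in\{\Im\mu,b_2,\dots,b_r\}. \tag{9}$$

By rescaling and gluing, it remains to show that under (9) the polynomial $F$ is $\hbar^r$-good on $B(0,\kappa^2)$ or on $B(0,\kappa)$. Put $\Lambda=\max_j|b_j(0)|^{1/j}$, with $\Lambda=0$ if $r=1$. Note that $\Lambda\lesssim1$.

**4⁰. The case $\Lambda<\hbar/\kappa$.** Let $u\in\mathcal H(z,C\kappa^2)$ with $|z|\le\kappa^2$. Write $\mathrm{Op}(D)=T_1-iT_2$, where $T_1=\mathrm{Op}(\tau-\Re\mu)$ and $T_2=\mathrm{Op}(\Im\mu)$ are symmetric. Put $b=\Im\mu(0)$. By (9) and (Q2), $\|(T_2-b)u\|\le\frac12|b|\|u\|$. Therefore

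$$\tfrac12|b|\|u\|^2\le|\langle T_2u,u\rangle|=|\Im\langle\mathrm{Op}(D)u,u\rangle|\le\|\mathrm{Op}(D)u\|\|u\|.$$

It follows that $\|T_2u\|\le3\|\mathrm{Op}(D)u\|$ and $\|T_1u\|\le4\|\mathrm{Op}(D)u\|$.

Since $\mu$ does not depend on $\tau$, the commutator of $T_1$ and $\mathrm{Op}(w_1)$ is a scalar of modulus $\hbar$. Hence

$$\hbar\|u\|^2\le2\|T_1u\|\,\|\mathrm{Op}(w_1)u\|\lesssim\kappa^2\|\mathrm{Op}(D)u\|\,\|u\|.$$

By (Q2), the same bound applies to each $\mathrm{Op}(D)^iu$, $i<r$. Thus

$$\|\mathrm{Op}(D)^{r-j}u\|\lesssim(\kappa^2/\hbar)^j\|\mathrm{Op}(D)^ru\|.$$

As $\|b_j\|\lesssim(\hbar/\kappa)^j$, the lower terms of (8) contribute $O(\kappa)\|\mathrm{Op}(D)^ru\|$. So

$$\|\mathrm{Op}(F)u\|\ge\tfrac12\|\mathrm{Op}(D)^ru\|\ge\hbar^r\|u\|,$$

and $F$ is $\hbar^r$-good on $B(0,\kappa^2)$, with no bad points.

**5⁰. The case $\Lambda\ge\hbar/\kappa$.** Here $r\ge2$. Put $X=D/\Lambda$. For a polynomial $f=f(w)$, the commutator $X\#f-f\#X$ depends on $w$ only, and

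$$\|X\#f-f\#X\|\lesssim(\hbar/\Lambda)\|f\|\le\kappa\|f\|. \tag{10}$$

Write polynomials in the form $\sum_if_i(w)\#X^i$, and call $\max_i\|f_i\|$ their *size*. By (10), size is submultiplicative up to a constant. By (9), $\Lambda^{-r}F=g(X)+E$, where $E$ has $X$-degree less than $r$ and size $O(\kappa)$, and

$$g(X)=X^r+\sum_{j\ge2}b_j(0)\Lambda^{-j}X^{r-j}.$$

The largest modulus of a lower coefficient of $g$ is 1. So all roots of $g$ have modulus at most 2, and one has modulus at least $1/r$. The roots sum to zero, so they can be divided into two nonempty groups at distance at least $r^{-2}$. Let $g=g_1g_2$ be the corresponding factorization into monic polynomials of degrees $r_1,r_2$.

The resultant of $g_1$ and $g_2$ is bounded away from zero. By Cramer's rule, every $E$ of $X$-degree less than $r$ can be written as $U'\#g_2+V'\#g_1$. Here $U',V'$ have $X$-degrees less than $r_1,r_2$ respectively, and their sizes are at most a constant times that of $E$.

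Suppose that $\Lambda^{-r}F=(g_1+U)\#(g_2+V)+E$, where $U,V$ have size $O(\kappa)$ and $X$-degrees less than $r_1,r_2$, and $E$ has size $O(\kappa^i)$. This holds initially with $U=V=0$ and $i=1$. Adding $U',V'$ to $U,V$ changes the error to

$$(V'\#g_1-g_1\#V')-U'\#(V+V')-U\#V'.$$

This has $X$-degree less than $r$ and, by (10), size $O(\kappa^{i+1})$. Iterating and multiplying by $\Lambda^r$, we obtain

$$F=F_1\#F_2+O(\kappa^K),\qquad F_1=\Lambda^{r_1}(g_1+U),\quad F_2=\Lambda^{r_2}(g_2+V).$$

Since $\Lambda\lesssim1$, the error estimate holds in the usual norm, and $F_1,F_2$ have bounded norms. They are monic in $\tau$ of degrees $r_1,r_2<r$. By induction, $F_i$ is $\hbar^{r_i}$-good on $B(0,\kappa)$.

The operator $\mathrm{Op}(F_2)$ maps $\mathcal H(z,\rho)$ into $\mathcal H(z,C\rho)$. Within $B(0,\kappa)$ we therefore have

$$\mathrm{Bad}(F,\tfrac12\kappa^{2c}\hbar^r,\rho)\subset\mathrm{Bad}(F_1,\kappa^c\hbar^{r_1},C\rho)\cup\mathrm{Bad}(F_2,\kappa^c\hbar^{r_2},\rho).$$

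This gives (5) when $C\rho\le\kappa$. For larger $\rho$, (5) is trivial. ∎

### 5.5. Proof of Theorem 3: the count

We may assume that $n$ is large. Put $\hbar=1/n$ and $\kappa=n^{-\varepsilon/(2c+2d+4)}$, with $c$ from Proposition 1.

At the cost of $O(n^{d-1})$ dimensions, we may assume that the elements of $V$ vanish within $\ell$ steps of the boundary of $\Omega_n$. If we extend them by zero to $\mathbb Z^d$, then $Pu$ is also extended by zero. Let $N=\dim V$.

**1⁰. Passing to phase space.** Associate with a finitely supported $u$ the distribution $U=\hbar^{d/2}\sum_tu_t\delta_{\hbar t}$. Then $Pu$ corresponds to $\mathbf PU$, where $\mathbf P=\sum_\alpha a_\alpha(x)e^{\hbar\alpha\cdot\partial_x}$. For $z=(x,\xi)$, define

$$\varphi_z(x')=(\pi\hbar)^{-d/4}e^{i\xi\cdot x'/\hbar-|x'-x|^2/(2\hbar)},\qquad m_u(dz)=(2\pi\hbar)^{-d}|\langle U,\varphi_z\rangle|^2dz.$$

The measure $m_u$ is $2\pi$-periodic in $\xi$. By Parseval's identity, its mass over one period is $|u|_2^2$. The same computation gives $m_u(Y)\gtrsim|u|_2^2$ for $u\in V$, where $Y=[0,1]^d\times[-\pi,\pi]^d$.

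Let $E_j$ be the projector onto level $j$ of the oscillator centered at $z$. Let $\Gamma_a$ be a Gamma variable of shape $a$ and unit scale. Orthogonality of monomials in the Bargmann representation gives Daubechies' formula [3]:

$$m_u(B(z,R))=\sum_j\Pr\{2\hbar\Gamma_{j+d}\le R^2\}\,\|E_jU\|^2.$$

If $E$ is the projector onto $\mathcal H(z,\rho)$ and $\rho\le1$, it follows that

$$\|EU\|^2\le2m_u(B(z,2\rho)),\qquad m_u(B(z,\rho/2))\le\|EU\|^2+e^{-\rho^2/(4\hbar)}|u|_2^2. \tag{11}$$

The first bound is Markov's inequality. For the second, put $b=\rho^2/(2\hbar)$. The levels outside $\mathcal H(z,\rho)$ have $a=j+d\ge b$, and for them

$$\Pr\{\Gamma_a\le b/4\}\le4^{-a}e^{3b/4}\Pr\{\Gamma_a\le b\}\le e^{-b/2}\Pr\{\Gamma_a\le b\}.$$

Put $m=\sum_im_{u_i}$ and $m'=\sum_im_{Pu_i}$, where $(u_i)$ is an orthonormal basis of $V$. These measures do not depend on the basis. We have $m(Y)\gtrsim N$. By Bessel's inequality, the density of $m$ is at most $(2\pi)^{-d}\sum_t|\varphi_z(\hbar t)|^2\lesssim\hbar^{-d}$.

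**2⁰. Polynomial approximation.** Cover $Y$ by $O(\kappa^{-2d})$ balls $B_0=B(z_0,\kappa)$ with $z_0=(x_0,\xi_0)\in Y$, and fix one of them. Let $T_\alpha$ be the Taylor polynomial of $e^{i\alpha\cdot\xi}$ at $\xi_0$, of a large fixed degree $K\ge r$. Put $p=\sum_\alpha a_\alpha\#T_\alpha$.

By (3) and (Q1), Proposition 1 applies to $p(z_0+\cdot)$, with a larger constant $k$. So $p$ is $\hbar^r$-good on $B_0$, with exponent $c$. Put $\lambda=\kappa^c\hbar^r$.

For $z\in B_0$ and $\sqrt\hbar\le\rho\le\kappa$, we claim that

$$\|E(\mathbf P-\mathrm{Op}(p))U\|\lesssim\kappa^K|u|_2. \tag{12}$$

Take $f\in\mathcal H(z,\rho)$ and put $g=(\mathbf P-\mathrm{Op}(p))^*f$. The Sobolev inequality on cubes of side $\hbar$ gives

$$|\langle U,g\rangle|\lesssim|u|_2\max_{|\gamma|\le d}\|(\hbar\partial)^\gamma g\|.$$

The function $g$ is a sum of Fourier multipliers, each $O(|\xi-\xi_0|^{K+1})$, applied to the functions $\bar a_\alpha f\in\mathcal H(z,C\rho)$. By Plancherel's theorem and (Q2), the maximum above is $O(\kappa^K\|f\|)$. This proves (12).

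**3⁰. The mass of one ball.** Let $\sqrt\hbar/\kappa\le\rho\le\kappa$ and $z\in B_0\setminus\mathrm{Bad}(p,\lambda,\rho)$. Let $V'$ consist of those $u\in V$ for which $E_jU=0$ at all levels within $\deg p$ of the top level of $\mathcal H(z,\rho)$. By (Q2), $V'$ has codimension $O((\rho^2/\hbar)^{d-1})$ in $V$.

For $u\in V'$ we have $\mathrm{Op}(p)EU=E\,\mathrm{Op}(p)U$. Since $z$ is not bad, (11) and (12) give

$$\lambda^2\|EU\|^2\lesssim m_{Pu}(B(z,2\rho))+\kappa^{2K}|u|_2^2.$$

Extend an orthonormal basis of $V'$ to one of $V$. Each added vector contributes at most 1 to $m(B(z,\rho/2))$. Using (11) for the other vectors, we obtain

$$m(B(z,\rho/2))\lesssim(\rho^2/\hbar)^{d-1}+\lambda^{-2}m'(B(z,2\rho)). \tag{13}$$

Here we absorbed the term $N(\lambda^{-2}\kappa^{2K}+e^{-1/(4\kappa^2)})$. It is at most 1 for large $K$, because $N\le n^d$.

**4⁰. Summation.** Let $\rho_i=2^{-i}\kappa$ for $0\le i\le i_*$, where $\sqrt\hbar/\kappa\le\rho_{i_*}<2\sqrt\hbar/\kappa$.

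By (5), the points of $B_0$ that are bad at radius $\rho_{i_*}$ occupy volume $O(\kappa^{-c}\rho_{i_*}^2)$. Their $m$-measure is therefore $O(\kappa^{-c-2}\hbar^{1-d})$.

Assign each remaining point to the first index $i$ at which it is not bad. Among the points assigned to $i$, take a maximal $\rho_i/2$-separated set. It has $O(\kappa^{-c}\rho_i^{2-2d})$ elements; this is trivial for $i=0$ and follows from (5) at radius $\rho_{i-1}$ otherwise. The balls of radius $2\rho_i$ around these elements have bounded overlap and lie in $B(z_0,3\kappa)$. Moreover,

$$m'(B(z_0,3\kappa))\le\sum_i|Pu_i|_2^2\le Nn^{-2r-2\varepsilon}.$$

Sum (13) over these elements, over the $O(\ln n)$ indices $i$, and over the balls $B_0$. This gives

$$N\lesssim\kappa^{-2d}\ln n\,\big(\kappa^{-c-2}n^{d-1}+\kappa^{-2c}n^{-2\varepsilon}N\big).$$

By the choice of $\kappa$, the coefficient of $N$ on the right tends to zero, and the other term is $O(n^{d-1+\varepsilon})$. ∎
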